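# Sparse Instrumental Regression under $\ell_q$ Sensitivity: Minimax Rates and a Computational Gap from a Worst-Case Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_q$ sensitivity condition underlies the theory of sparse instrumental variables regression. Dobriban and Fan showed that it is NP-hard to check, and that a sample inherits it from the population once $n\gtrsim s^2\log(pL)/\gamma^2$. Here $s$ is the sparsity, $p$ and $L$ count the covariates and instruments, and $\gamma$ is the sensitivity. We ask whether estimation needs this many samples.

Statistically, fewer can suffice. For $1\le q\le2$ and data that are sub-gaussian in sparse directions, we find the minimax $\ell_q$ rate. It has a second-order term, and the threshold for consistency is $n\asymp s^{1+1/q}\log(pL)/\gamma^2$. The lower bound assumes $p\ge s^3$, $p<L\le p^2$, and $\gamma$ below a constant.

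Computationally, the exponent 2 cannot be lowered, unless unsatisfiability has nondeterministic circuits of size $2^{k^\delta}$ on inputs of length $k$ for every $\delta>0$. For each $\kappa>0$, polynomial-time estimators are then inconsistent with $s^{2-\kappa}/\gamma^2$ samples. This holds for Gaussian data with $\log p\asymp s^\nu$, $\nu$ small, and $\gamma=s^{-\rho}$, $\rho>1/2$. No average-case hardness assumption is used.

## 1 Introduction

### 1.1 Prologue

Regularity conditions have two roles in sparse regression. They make the parameter identifiable, and they allow a convex program to find it. Under a well-conditioned population, both are achieved with about $s\log p$ samples. It is tempting to conclude that computation is an obstacle only when we try to *check* regularity, and ceases to be one when we *assume* it.

We show that this conclusion fails for $\ell_q$ sensitivity, under a worst-case complexity assumption. For $q=2$, exhaustive search succeeds once the effective sample size $n\gamma^2$ exceeds $s^{3/2}\log(pL)$. With weak instruments and very many covariates, efficient estimators need it to be nearly $s^2$.

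### 1.2 Formal introduction

Gautier and Tsybakov [13] introduced the $\ell_q$ sensitivities to analyze Dantzig-type estimators with endogenous covariates. Dobriban and Fan [11] proved that the condition is NP-hard to verify, and that it passes from the population to the sample when $n\gtrsim s^2\log(pL)/\gamma^2$. A quadratic requirement also appears in Belloni, Hansen and Newey [3, Corollary 2]. In contrast, restricted eigenvalues pass to the sample when $n\gtrsim s\log p$ [18, 19]. This leaves open whether $s^2$ reflects the proofs, the estimators, or the problem.

Our main result is that, in a range of parameters, it reflects the cost of computation (Theorem 1). We then determine what is possible without computational constraints. A sample inherits a weakened sensitivity on sparse vectors well before the quadratic threshold (Theorem 2), and the resulting rate is minimax optimal (Theorem 3).

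Most gaps between statistical and efficient sample sizes rest on average-case conjectures such as planted clique. Examples include sparse PCA [6], certification of restricted isometry [23], and prediction with correlated designs [8]. Among results based on worst-case assumptions, Zhang, Wainwright and Jordan [24] treat fixed designs with small restricted eigenvalues and estimators with sparse output. Blanc, Koch, Strassle and Tan [7] construct concept classes for PAC learning. Theorem 1 concerns independent Gaussian samples, places no restriction on the form of the output, and matches the exponent attained by linear programming.

The reduction builds on the expanders of Kalev and Ta-Shma [16], on tests for tensor codes [4, 22], and on Drucker's direct product theorem [12].

Section 2 gives the setup and Section 3 the results. A discussion follows in Section 4, and the proofs are in Section 5.

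## 2 Setup

### 2.1 Regression problems and estimators

We observe $n$ independent copies of a zero-mean vector $(y,x,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^L$ with
$$y=x^T\beta+\varepsilon,\qquad \mathbb E\,z\varepsilon=0,$$
where $\beta$ is $s$-sparse. The observations form the rows of $Y,X,Z$. Write
$$\Psi=\mathbb E\,zx^T,\qquad \hat\Psi=n^{-1}Z^TX,\qquad \lambda=\sqrt{\log(2pL)/n}.$$
We compare the exhaustive search
$$\hat\beta_0\in\arg\min\{|Z^T(Y-Xb)|_\infty: b\text{ is }s\text{-sparse}\}$$
with the Dantzig-type linear program
$$\hat\beta_1\in\arg\min\{|b|_1: n^{-1}|Z^T(Y-Xb)|_\infty\le A_0\lambda\},$$
where $A_0$ is a large constant.

### 2.2 Regularity properties

The cone $C(s,\alpha)$ consists of the vectors $v$ with $|v_{S^c}|_1\le\alpha|v_S|_1$ for some $S$ of size $s$. As in [11], $\Psi$ has the **$\ell_q$ sensitivity** property with parameters $(s,\alpha,\gamma)$ if
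$$s^{1/q}|\Psi v|_\infty\ge\gamma|v|_q\qquad\text{for all }v\in C(s,\alpha).$$

We fix $q\in[1,2]$ and $\alpha\ge3$, and assume $\gamma\le1$. Constants $c,C$ may depend on $\alpha$. Every $4s$-sparse vector lies in the cone. If $v\in C(s,\alpha)$ and $S$ indexes its $s$ largest entries, then $|v_{S^c}|_q^q\le\alpha s(|v_S|_1/s)^q\le\alpha|v_S|_q^q$. Hence
$$|v|_q\le(1+\alpha)|v_S|_q.\tag{1}$$

Let $\mathcal P=\mathcal P(s,p,L,\gamma)$ be the class of models above in which $\Psi$ has this property and
$$\|\varepsilon\|_{\psi_2},\quad\|v^Tx\|_{\psi_2},\quad\|w^Tz\|_{\psi_2}\ \le10$$
for all $4s$-sparse unit vectors $v,w$. Here $\|\cdot\|_{\psi_2}$ is the sub-gaussian norm [21].

The argument of [11, 13] applies to this class. With high probability $v=\hat\beta_1-\beta$ lies in $C(s,1)$ and satisfies $|\Psi v|_\infty\le C\lambda(1+|v|_1)$. Sensitivity gives $|v|_1\le2s|\Psi v|_\infty/\gamma$. Therefore
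$$|\hat\beta_1-\beta|_q\le Cs^{1/q}\lambda/\gamma\qquad\text{if}\quad n\gamma^2\ge Cs^2\log(2pL).\tag{2}$$

### 2.3 Notions from computational complexity

A nondeterministic circuit accepts an input if some setting of its auxiliary bits makes it output 1. We use the following worst-case assumption.

**Hypothesis H.** There is $\delta\in(0,1)$ such that, for infinitely many $k$, no nondeterministic circuit of size $2^{k^\delta}$ recognizes the unsatisfiable Boolean formulas of length $k$.

This is the subexponential version of $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}$. It does not ask for exponential hardness. For instance, it is consistent with a satisfiability algorithm running in time $2^{k^{0.01}}$.

Estimators may be randomized and non-uniform. They read the data rounded to a number of bits bounded by their running time.

## 3 Results

### 3.1 Computational complexity

Our first result shows that the exponent 2 in (2) is optimal for efficient estimators.

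**Theorem 1.** *Assume Hypothesis H, and fix $\rho>1/2$ and $\kappa\in(0,1)$. There is $\nu_0>0$ such that the following holds for each $\nu\in(0,\nu_0]$. Let*
$$p=\lceil\exp(s^\nu)\rceil,\qquad L=2p,\qquad\gamma=s^{-\rho},\qquad n=\lceil s^{2-\kappa}/\gamma^2\rceil.$$
*Let $\hat\beta$ be an estimator with running time $\exp(O(s^{\nu_0}))$, which includes every running time polynomial in $n,p,L$. Then for infinitely many $s$ there is a jointly Gaussian model in $\mathcal P$, with $|\beta|_2=1$, under which*
$$\mathbb P(|\hat\beta-\beta|_2>1/10)>1/2.$$

For these same parameters, Theorem 3 gives $|\hat\beta_0-\beta|_q=O_P(s^{1/q-1+\kappa+\nu})$ whenever $\kappa+\nu<1-1/q$. Thus there is a gap for every $q\in(1,2]$.

The proof rests on a matrix that is regular except in one direction, which encodes a satisfying assignment.

**Proposition 1.** *Fix an integer $m\ge5$. From a circuit with $N$ gates and exactly one satisfying input, one can compute in time $\exp(N^{2/m+o(1)})$ a matrix $M$ with entries in $\{0,\pm1\}$. It has $N^{O(1)}$ rows and $O(N^{2/(m-2)})$ nonzero entries per column. There is a $0/1$ vector $u$ with $Mu=0$ whose number of ones, $s\asymp N$, depends only on $N$ and $m$. Moreover:*

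1. *Uniformly over all $v$ and all $|S|\le s$,*
$$|v_S|_1\le o(1)\,|v|_1+|u^Tv|+Cs\log s\,|Mv|_\infty.\tag{3}$$
2. *From any vector within Euclidean distance $\sqrt s/10$ of $u$, the satisfying input can be found with probability $1/2$ in time polynomial in the size of $M$.*

*The constants depend on $m$, and $o(1)$ refers to $N\to\infty$.*

By (3), one more instrument, aligned with $u$, restores regularity. A reduction cannot generate this instrument, since it does not know $u$. Below the quadratic threshold, however, the instrument carries only $s^{1-\Omega(1)}$ bits of information. If it is omitted, an estimator still finds $u$ with probability $\exp(-s^{1-\Omega(1)})$. Because $s\asymp N$, this probability is large enough to contradict Hypothesis H.

### 3.2 $\ell_q$ sensitivity below the quadratic sample size

We now drop the computational constraint. Define
$$r=s^{1/q}\left(\sqrt{\frac{\log(2pL)}{n\gamma^2}}+\frac{s\log(2pL)}{n\gamma^2}\right).$$

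**Theorem 2.** *If $r\le c$, then under every model in $\mathcal P$, with probability at least $1-1/(pL)$,*
$$s^{1/q}|\hat\Psi v|_\infty\ge\frac{c\,\gamma}{1+s\lambda/\gamma}\,|v|_q\qquad\text{for all }2s\text{-sparse }v.$$

The proof uses the population condition to control the size of a covering: a sparse vector is nearly determined by the few large entries of $\Psi v$. The factor $1+s\lambda/\gamma$ turns out to be a real statistical cost.

**Theorem 3.**

1. *If $r\le c$, then under every model in $\mathcal P$ we have $|\hat\beta_0-\beta|_q\le Cr$ with probability at least $1-2/(pL)$.*
2. *Suppose $s\ge C$, $p\ge s^3$, $p<L\le p^2$ and $\gamma\le1/(4+4\alpha)$. For every $n$ and every estimator, there is a Gaussian model in $\mathcal P$ under which $|\hat\beta-\beta|_q\ge c\min(r,1)$ with probability at least $1/4$. In this model the covariance matrices of $x$ and $z$ have bounded operator norm.*

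Under the conditions of part 2, the results give three regimes.

| $n\gamma^2/\log(2pL)$ | Minimax $\ell_q$ error | Polynomial time |
|---|---|---|
| $\lesssim s^{1+1/q}$ | bounded away from zero | inconsistent |
| $\gg s^{1+1/q}$ and $\lesssim s^2$ | $s^{1+1/q}\lambda^2/\gamma^2$ | inconsistent in the setting of Theorem 1 |
| $\ge Cs^2$ | $s^{1/q}\lambda/\gamma$ | attains the minimax rate |

## 4 Discussion

The two themes of [11], hardness and quadratic sample size, are connected. When the sample is small, the instrument that makes the population regular is almost invisible. Using it then requires finding the direction in which the other instruments fail, and this is a hard problem.

Theorem 1 has limitations. It needs $p$ superpolynomial in $s$, and $\gamma$ polynomially smaller than $s^{-1/2}$. Its covariates have bounded variance only in sparse directions. We do not prove a computational lower bound for constant $\gamma$ or polynomial $p$. A version of Proposition 1 computable in polynomial time would allow polynomial $p$, and would weaken the assumption to $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}$. Theorem 3 has none of these limitations.

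## 5 Proofs

### 5.1 Proof of Proposition 1

In Sections 5.1 and 5.2, constants may depend on $m$, and $N$ is large.

#### 5.1.1 Encoding the circuit by polynomials

This step follows the routing method of [1, 17]. We may assume that all gates are NAND gates. Let $h$ be the least multiple of 3 with $h^m\ge3N$, and let $D$ be the least prime exceeding $h^{m/(m-2)}$. Put $\mathbb F=\mathbb F_D$ and $I=\{0,\dots,h-1\}\subset\mathbb F$.

Place the three terminals of each gate at consecutive positions of $I^m$ along the first coordinate. Let $\pi$ be a permutation of $I^m$ that fixes the unused positions and whose other cycles are the sets of terminals carrying the same signal.

Write $\pi=\pi_{2m-1}\circ\dots\circ\pi_1$, where each factor changes only one coordinate. This is the Clos–Beneš factorization, computed in polynomial time by edge-coloring regular bipartite multigraphs.

Consider tables $w_0,\dots,w_{2m-1}:I^m\to\mathbb F$. We require that $w_0^2=w_0$, that $w_0$ satisfies the gate equations, and that it equals 1 at the output and 0 at unused positions. We also require $w_l\circ\pi_l=w_{l-1}$ and $w_{2m-1}=w_0$.

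This system has exactly one solution. Its equations have degree at most two and can be arranged in $O(1)$ families. A family has a direction $i$ and one equation $E_\zeta=0$, possibly trivial, for each $\zeta\in I^m$. That equation involves only entries on the line through $\zeta$ in direction $i$.

Let $V(t)=\prod_{a\in I}(t-a)$, and let $\mathcal L_\zeta$ be the Lagrange basis on $I^m$. Set $\mu=2m^2+1$. Consider vectors $G$ of $O(1)$ polynomials in $t_1,\dots,t_m$, all of individual degree less than $3h$, with the following components and identities.

* Polynomials $W_0,\dots,W_{2m-1}$, with $W_l=W_l\bmod V(t_i)$ for each $i$.
* For each family, of direction $i$, polynomials $R_0,\dots,R_m$ with
$$R_0(t)=\sum_{\zeta\in I^m}\mathcal L_\zeta(t)\,E_\zeta\Big(\big(W_l(t)|_{t_i=a}\big)_{l,\ a\in I}\Big),\qquad R_j=R_{j-1}\bmod V(t_j),\qquad R_m=0.$$
* For each polynomial $U$ listed so far, polynomials $U_e$ indexed by $e\in\{0,\dots,\mu-1\}^m$. Here $U_0=U$, and increasing $e_i$ by one applies $\partial/\partial t_i$.

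The first identities say that $W_l$ is the interpolant of a table. The second hold exactly when $R_0$ vanishes on $I^m$, so that the tables solve the system. All components are determined by the tables. Hence exactly one vector $G^*$ satisfies all the identities.

Each identity has a direction $i$ such that its validity on a line of direction $i$ depends only on the restriction of $G$ to that line. Both sides have degree $O(h)=o(D)$. The Schwartz–Zippel lemma therefore gives:

$(\ast)$ *If, for each $i$, $G$ satisfies the identities of direction $i$ on at least half of the lines of that direction, then $G=G^*$.*

#### 5.1.2 The matrix

A *cell* is a point, an axis-parallel line, or an axis-parallel plane of $\mathbb F^m$. A *label* on a cell is a vector of polynomials on it, of the same format as $G$, that satisfies the identities of each direction contained in the cell. Restrictions of labels are labels.

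Put $m_2=\binom m2$. There are $s=m_2D^{m-2}\asymp N$ planes, and each has at most $\exp(O(h^2\log h))$ labels.

The columns of $M$ are the pairs $(P,a)$, where $P$ is a plane and $a$ is a label on it. There is a row for each point $\zeta$, each pair of distinct planes $P,P'$ through $\zeta$ (in a fixed order), and each possible value $b$. This row computes
$$\sum_{a:\,a(\zeta)=b}v_{P,a}-\sum_{a':\,a'(\zeta)=b}v_{P',a'}.$$
Each column has $d=(m_2-1)D^2$ nonzero entries, and the size and time bounds of the proposition hold.

Call the labels $G^*|_P$ *true* and all other plane labels *false*. Let $u$ be the indicator of the true labels. Then $Mu=0$.

For part 2, threshold the given vector at $1/2$. This misclassifies at most $s/25$ coordinates. For some orientation of planes, the selected labels thus give a function that agrees with $G^*$ on at least $24/25$ of $\mathbb F^m$. Since $G^*$ has total degree $o(D)$, decoding along random lines [14] recovers it in randomized polynomial time. We try every orientation.

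The derivatives were included in $G$ for the sake of the next lemma. Its proof is the argument of Kalev and Ta-Shma [16].

**Lemma 1.** *There is $\eta=o(1)$, with $\eta\ge6h/D$, such that the following holds. Given at most $s^2$ labels on a cell, one can assign to each label $a$ a set $\mathcal E_a$, containing at most an $\eta$ fraction of the cell, so that $a(\zeta)\ne a'(\zeta)$ whenever $a\ne a'$ and $\zeta\notin\mathcal E_a\cup\mathcal E_{a'}$.*

*Proof.* The case of a point is trivial. Consider a line of direction $i$. A label is determined by the vector $f$ of its components with $e_i=0$, and its value at $t$ is $(f(t),f'(t),\dots,f^{(\mu-1)}(t))$. Identify the coefficient space of $f$ with an extension field of $\mathbb F$, so that $f$ is a single polynomial.

Let $B=\lceil h^{1/m}\rceil$ and $\Delta=6\mu Bh=o(D)$. Consider polynomials $Q(t,y_0,\dots,y_{\mu-1})$ over the extension field, of degree at most $\Delta/2$ in $t$ and less than $B$ in each $y_j$. Then $Q[f]=Q(t,f,\dots,f^{(\mu-1)})$ has degree at most $\Delta$. Since $B^\mu>2s^2$, there are more than $s^2(\Delta+1)$ available monomials. So some nonzero $Q_0$ has $Q_0[f]\equiv0$ for all the given $f$.

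Let $Q_{j+1}$ be the derivative of $Q_j$ with respect to the highest $y$-variable occurring in it. As $B<D$, this sequence ends in a nonzero polynomial in $t$ alone. For each $f$, let $j(f)\ge1$ be the first index with $Q_j[f]\not\equiv0$. Let $\mathcal E_f$ be the set of roots of this polynomial, so $|\mathcal E_f|\le\Delta$.

Suppose the labels of $f$ and $g$ agree at $t_0\notin\mathcal E_f\cup\mathcal E_g$. Then $j(f)=j(g)=j$, because both equal the first index at which $Q_j$ is nonzero at their common value. Both polynomials solve the differential equation $Q_{j-1}[\cdot]=0$, and its derivative in the highest variable is nonzero at $t_0$. Differentiating the equation repeatedly determines all higher derivatives at $t_0$. The degrees are below the characteristic, so $f=g$.

For a plane, apply this argument twice. First regard the labels as polynomials in one variable, whose coefficients are vectors of polynomials in the other. This separates their restrictions to lines. Then apply the argument on each line. We may take $\eta=2\Delta/D$. ∎

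Say that a label *collides* at $\zeta$ if another label in the set has the same value there. Among labels with a common value, all but at most one have $\zeta\in\mathcal E_a$. So at a uniform point of the cell, the expected fraction of colliding labels is at most $2\eta$.

#### 5.1.3 False labels expand

Let $H$ be a set of columns. An *incidence* of $H$ consists of $(P,a)\in H$, a point $\zeta\in P$, and another plane $P'$ through $\zeta$. There are $d|H|$ incidences. An incidence is *matched* if some $(P',a')\in H$ has $a'(\zeta)=a(\zeta)$.

**Lemma 2.** *There is a constant $\delta_0>0$ such that every set $H$ of at most $s^2$ false labels has at least $\delta_0d|H|$ unmatched incidences.*

We use the following result, obtained by iterating the hyperplane test of Viderman [22]; see also [4]. Let $\mathcal C$ be a linear code of relative distance at least $1/2$ over any finite field. The relative distance of a word from $\mathcal C^{\otimes m}$ is at most $C_m$ times the average relative distance from $\mathcal C^{\otimes2}$ of its restrictions to axis-parallel planes. Passing to an extension field, this applies to vectors of polynomials of individual degree less than $3h$.

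The transport step below is in the spirit of the study of near coverings in [10].

*Proof.* Suppose that $H\neq\emptyset$ has fewer than $\delta_0d|H|$ unmatched incidences. For a cell $\Lambda$, let $H_\Lambda$ be the set of restrictions to $\Lambda$ of labels in $H$ on planes containing $\Lambda$. Put $\bar H=|H|/D^{m-2}$. For a uniform cell with given directions, $\mathbb E|H_\Lambda|\le\bar H$. For a uniform point $o$, Lemma 1 gives $\mathbb E|H_o|\ge(1-\eta)\bar H/m_2$.

*Step 1: a random box has few defects.* Choose independent uniform points $o,\zeta$ and a uniform pair of directions $\{i,j\}$. Obtain $\zeta'$ from $\zeta$ by resampling coordinates $i$ and $j$. The *box* is $\prod_l\{o_l,\zeta_l,\zeta'_l\}$. Each of its $3^m$ points, counted with repetition, is uniform. A *box cell* is a cell through a box point, and there are $O(1)$ of them.

Form a graph on the pairs $(\Lambda,a)$ with $\Lambda$ a box cell and $a\in H_\Lambda$, joining each label to its restrictions. Call $(\Lambda,a)$ *bad* if $a$ collides in $H_\Lambda$ at a box point. Also call it bad if, for some box cell $\Lambda'\supset\Lambda$, it does not have exactly one extension in $H_{\Lambda'}$.

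The expected number of bad vertices is at most $C(\delta_0+\eta)\bar H$. Indeed, collisions contribute $C\eta\bar H$. Two extensions of one label collide, so the same bound covers multiple extensions.

It remains to count labels $a$ with no extension to $\Lambda'$. Write $a$ as the restriction of some $(P,\tilde a)\in H$. Take a box point $\omega\in\Lambda$ and a plane $P'\supseteq\Lambda'$, so that $P'\ne P$. If the incidence $(P,\tilde a,\omega,P')$ is matched by $a'$, then $a'|_\Lambda$ differs from $a$ and collides with it at $\omega$. Otherwise it is unmatched. The expected number of unmatched incidences at box points is at most $C\delta_0\bar H$, which proves the bound.

Every vertex has at most one good neighbor on each cell. A shortest path from the set of bad vertices is therefore determined by its start and its sequence of cells. So the number of vertices within distance $2m+6$ of a bad vertex is at most $C$ times the number of bad vertices.

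By averaging, we can fix $o$ and $b\in H_o$ so that $(o,b)$ lies within this distance with conditional probability at most $\delta_1=C(\delta_0+\eta)$.

*Step 2: transport.* A *move* changes one coordinate of the current point. It carries a value along by extending it to the line and evaluating at the new point. Define $g(\zeta)$ by transporting $b$ from $o$ to $\zeta$ with moves in directions $1,\dots,m$, in this order. If some extension is missing or not unique, define $g(\zeta)$ arbitrarily.

Suppose that $(o,b)$ is farther than $2m+6$ from all bad vertices, and consider sequences of at most $m+2$ moves in the box, starting at $o$. Two consecutive moves lie in a common plane. Their result is obtained by extending the starting value to that plane and evaluating at the endpoint. Hence consecutive moves in different directions commute, and consecutive moves in the same direction can be merged.

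It follows that moving $g(\zeta)$ in directions $i,j$ to $\zeta'$ gives $g(\zeta')$. Let $P$ be the plane through $\zeta$ with directions $i,j$. Then the unique extension of $g(\zeta)$ in $H_P$ agrees with $g$ at $\zeta'$. Given $P$ and $\zeta$, the point $\zeta'$ is uniform in $P$. Thus
$$\mathbb E_P\min_{a\in H_P}\operatorname{dist}(g|_P,a)\le\delta_1,$$
where dist is relative Hamming distance and an empty minimum equals 1.

*Step 3: decoding.* By the tensor test, $g$ is within $C\delta_1$ of a polynomial vector $G$ of individual degree less than $3h$. Distinct such vectors on a plane are at distance at least $1/2$. So $G|_P\in H_P$ for all but a $C\delta_1$ fraction of the planes.

If $\delta_0$ is small, this includes half the planes of each orientation. By $(\ast)$, $G=G^*$. Then $H$ contains a true label, a contradiction. ∎

#### 5.1.4 Proof of inequality (3)

We adapt the passage from expansion to $\ell_1$ bounds in [5]. Assume $|v|_1=1$.

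Call a row *true* if its value $b$ equals $G^*(\zeta)$. True labels occur only in true rows. A false label agrees with $G^*$ on at most a $6h/D$ fraction of its plane, so it occurs in at most $\eta d$ true rows.

*False labels.* Sort these by decreasing $|v_{P,a}|$ into groups $A_1,A_2,\dots$ of size $s^2$, the last possibly smaller. Apply Lemma 1 to each group on each plane. In a false column $(P,a)$, discard the entries that lie in a true row or whose point belongs to $\mathcal E_a$. At most $2\eta d$ entries per column are discarded. Each row retains at most one entry of each sign from each group.

Let $M'$ consist of the retained entries in the columns $A_1$. Define
$$w_{P,a}=\Big(|v_{P,a}|-\frac1{s\log s}\Big)_+$$
on false labels, and set $w=0$ on true labels. The support of $w$ has size at most $s\log s$ and lies in $A_1$.

Let $\mathcal R$ be the set of rows of $M'$ that meet this support. It contains no true row, and $|\mathcal R|\le ds\log s$. Since $\sum_{j\ge2}|v_{A_j}|_\infty\le s^{-2}$,
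$$|(M'v)_{\mathcal R}|_1\le|\mathcal R|\,|Mv|_\infty+2\eta d+2|\mathcal R|/s^2.$$

Each row of $M'$ is a difference of at most two coordinates. The map defining $w$ is 1-Lipschitz and fixes zero. Therefore
$$|(M'v)_{\mathcal R}|_1\ge|M'w|_1=\int_0^\infty|M'\mathbf 1_{\{w>t\}}|_1\,dt\ge(\delta_0-2\eta)\,d\,|w|_1.$$
The last step applies Lemma 2 to each level set: distinct retained, unmatched incidences give distinct nonzero rows.

Thus $|w|_1\le Cs\log s\,|Mv|_\infty+o(1)$. The false labels contribute at most $|w|_1+1/\log s$ to $|v_S|_1$.

*True labels.* Let $y_P$ be the coordinate of $v$ at the true label of $P$. There are $sd/2$ true rows, and false labels contribute at most $\eta d$ to them in total. The average of $|y_P-y_{P'}|$ over true rows is therefore at most $|Mv|_\infty+2\eta/s$.

Take two independent uniform points and a uniform plane through each. Join the points by changing one coordinate at a time, and place each step in a plane. Each intermediate point is uniform and lies on only $m_2$ planes. By the triangle inequality, independent uniform planes satisfy $\mathbb E|y_P-y_{P'}|\le C(|Mv|_\infty+\eta/s)$. Since $\sum_Py_P=u^Tv$,
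$$\sum_P|y_P|\le|u^Tv|+C(s|Mv|_\infty+\eta).$$
Adding the two contributions proves (3). ∎

### 5.2 Proof of Theorem 1

An estimator may discard observations, so we may decrease $\kappa$ and assume $\rho\ge1/2+\kappa/3$. Set $\nu_0=\delta\kappa/30$, with $\delta$ from Hypothesis H, and let $m=\lceil3/\nu\rceil$.

Suppose that, for all large $s$, the estimator has error at most $1/10$ with probability at least $1/2$ under every Gaussian model in $\mathcal P$ with $|\beta|_2=1$.

#### 5.2.1 The regression model

Apply Proposition 1 to a circuit with exactly one satisfying input. For large $s$, the matrix $M$ has at most $p$ columns and column sparsity $d\le s^\nu$. Extend it to $p$ columns by a direct sum with an identity matrix. This preserves (3).

Let $k_0=\lceil s^{1-\kappa/2}\rceil$. Fix a sign matrix $\Phi$ with $n_0=O(k_0\log p)$ rows such that $\Phi/\sqrt{n_0}$ has restricted isometry constant at most $1/2$ at order $k_0$ [2]. Splitting $v$ into sorted blocks of size $k_0$ gives
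$$|v|_2\le C\big(|\Phi v|_\infty+|v|_1/\sqrt{k_0}\big).\tag{4}$$

For a large constant $A$, define
$$\Psi=\frac{A\gamma}{\sqrt s}\begin{pmatrix}s\log s\;M/\sqrt{k_0}\\ \Phi\\ u^T/\sqrt{k_0}\end{pmatrix},$$
and add zero rows to reach $L=2p$.

For $v\in C(s,\alpha)$, inequality (3) gives $|v|_1\le C(|u^Tv|+s\log s\,|Mv|_\infty)$. Together with (1) and (4), this yields
$$|v|_q\le(1+\alpha)s^{1/q-1/2}|v|_2\le\frac{Cs^{1/q}}{A\gamma}|\Psi v|_\infty.$$
So $\Psi$ has the required sensitivity when $A\ge C$.

The columns of the matrix in parentheses have Euclidean norm $o(s^{1/2+\kappa/3})$. Hence $|\Psi v|_2\le|v|_2$ for all $4s$-sparse $v$.

Let $z,\xi,\xi_0$ be independent standard Gaussians of dimensions $L,p,1$, and set
$$\beta=u/\sqrt s,\qquad x=\Psi^Tz+\xi,\qquad y=(\Psi\beta)^Tz+\xi_0.$$
Then $\varepsilon=\xi_0-\xi^T\beta$ is independent of $z$ and has variance 2. This model belongs to $\mathcal P$. Denote the law of its $n$ observations by $\mathbb P$.

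#### 5.2.2 Simulation without the solution

Let $\psi=A\gamma u/\sqrt{sk_0}$ be the row of $\Psi$ that involves $u$. Let $\mathbb Q$ be the law obtained by replacing this row by zero in the definition of $x$, leaving $y$ unchanged. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac n2|\psi|_2^2=\frac{A^2n\gamma^2}{2k_0}=O(s^{1-\kappa/2}).$$
By data processing, an event with $\mathbb P$-probability at least $1/2$ has $\mathbb Q$-probability at least $\frac14\exp(-2\,\mathrm{KL}(\mathbb P\|\mathbb Q))$.

We know that $M\beta=0$ and $\psi^T\beta=A\gamma/\sqrt{k_0}$. So the only unknown needed to sample from $\mathbb Q$ is $\Phi u\in\{-s,\dots,s\}^{n_0}$. We guess it uniformly, which succeeds with probability $\exp(-O(s^{1-\kappa/2+\nu}\log s))$.

We then sample the rounded data to total variation error $e^{-s}$, run the estimator, and apply part 2 of Proposition 1. This finds the satisfying input with probability at least $\exp(-s^{1-\kappa/3})$, in time $\exp(O(s^{\nu_0}))$.

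Now take any satisfiable circuit with $N$ gates. Valiant–Vazirani isolation [20] leaves exactly one satisfying input with probability $\Omega(1/N)$. With Toeplitz hashing and fast polynomial multiplication, the new circuit has $N(\log N)^{O(1)}$ gates. We obtain:

$(\ast\ast)$ *Randomized circuits of size $\exp(O(N^{2\nu_0}))$ find a satisfying input of any satisfiable $N$-gate circuit with probability at least $\exp(-N^{1-\kappa/5})$.*

#### 5.2.3 From a small success probability to nondeterministic circuits

The next lemma is a form of Drucker's direct product theorem [12], and its application to satisfiability also follows that paper. We include a proof because our circuits have superpolynomial size.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $f:\{0,1\}^k\to\{0,1\}$. Suppose that, on every input $(\varphi_1,\dots,\varphi_T)$, a randomized circuit of size $B$ outputs $(f(\varphi_1),\dots,f(\varphi_T))$ with probability at least $e^{-c_0T}$. Then $f^{-1}(0)$ has a nondeterministic circuit of size $\mathrm{poly}(B,k,T)$.*

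*Proof.* Fix a distribution $\mathcal D$ on $\{0,1\}^k$. Draw a $T\times J$ array $(\varphi_{ij})$ independently from $\mathcal D$, where $J$ is the least power of two exceeding $CT^2$.

Given the array, choose independent uniform indices $I_1,\dots,I_T$ and run the circuit on $(\varphi_{i,I_i})_i$. Let $O_1,\dots,O_T$ be its outputs. Let $P$ be the law of the indices and outputs, and let $P^*$ be this law conditioned on all outputs being correct.

We have $\mathrm{KL}(P^*\|P)\le c_0T$, and the same bound holds for the indices alone. Apply the chain rule to both bounds, noting that under $P^*$ each index determines its output. We find an $i$ and a history $(I_{<i},O_{<i})$ with correct outputs for which two conditional divergences are at most $2c_0$. One compares the laws of $(I_i,O_i)$ under $P^*$ and $P$. The other compares the law of $I_i$ under $P^*$ with the uniform law.

By Pinsker's inequality, the $P$-law of $(I_i,O_i)$ given this history is within total variation $2\sqrt{c_0}$ of a uniform index paired with its correct answer.

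Run the circuit with the first $i-1$ inputs fixed by the history, with $i$th input $\varphi$, and with later inputs drawn from their rows. Let $W(\varphi,o)$ be the probability that its first $i$ outputs are $(O_{<i},o)$. Put $\bar W=P(O_{<i}\mid I_{<i})\ge e^{-c_0T}$. The total variation bound says that
$$\frac1J\sum_{j,o}\Big|\frac{W(\varphi_{ij},o)}{\bar W}-\mathbf 1\{o=f(\varphi_{ij})\}\Big|\le4\sqrt{c_0}.$$
Choose a power of two $\tau\in(0.4\bar W,0.8\bar W]$. If $c_0$ is small, at least $90\%$ of the entries $\varphi$ in row $i$ satisfy
$$W(\varphi,f(\varphi))\ge\tau,\qquad W(\varphi,1-f(\varphi))\le\tau/4.\tag{5}$$

There are at most $T(T+3)J^T$ choices of $(i,I_{<i},\tau)$. For each choice, the set defined by (5) does not depend on row $i$. By Hoeffding's inequality and a union bound, there is an array for which each such set has empirical frequency in row $i$ within $0.1$ of its probability. For this array, (5) holds with $\mathcal D$-probability at least $0.8$.

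The function $W(\varphi,0)$ is the acceptance probability of a circuit of size $\mathrm{poly}(B,k,T)$. Apply the Goldwasser–Sipser lower bound protocol [15], amplified and with its random choices fixed. It gives a nondeterministic circuit of polynomial size that accepts whenever $W(\varphi,0)\ge\tau$ and rejects whenever $W(\varphi,0)\le\tau/4$. This circuit computes $1-f$ with $\mathcal D$-probability at least $0.8$.

Since $\mathcal D$ was arbitrary, the minimax theorem and Hoeffding's inequality give $O(k)$ such circuits whose majority is correct on every input. Majority is monotone, so the result is again a nondeterministic circuit. ∎

Let $f$ indicate satisfiability of formulas of length $k$, and let $T=k^{\lceil11/\kappa\rceil}$. Given $\varphi_1,\dots,\varphi_T$, guess the number $j$ of satisfiable formulas. Form the circuit that accepts a choice of $j$ of the formulas together with satisfying assignments for them. It has at most $N=Tk^2\le k^{14/\kappa}$ gates.

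If $j$ is correct, any satisfying input reveals all the values $f(\varphi_i)$. By $(\ast\ast)$ we find one with probability $e^{-o(T)}$, since $N^{1-\kappa/5}=o(T)$.

Lemma 3 now gives nondeterministic circuits for unsatisfiability of size $\exp(O(k^{28\nu_0/\kappa}))\le2^{k^\delta}$, for all large $k$. This contradicts Hypothesis H. ∎

### 5.3 Proof of Theorem 2

Put $E=\hat\Psi-\Psi$. The assumption $r\le c$ implies $s\log(2pL)\le n$. Products of sub-gaussian variables are sub-exponential, so Bernstein's inequality [21, Corollary 5.17] gives a constant $C_1$ such that
$$\mathbb P\big(|w^TEv|>\tfrac12C_1\lambda\sqrt N\,|w|_2|v|_2\big)\le(2pL)^{-10N}\tag{6}$$
for fixed $2s$-sparse $w,v$ and integers $1\le N\le2s$.

Apply (6) on $1/4$-nets of the $N$-sparse unit vectors, which involves at most $(81pL)^N$ pairs. Then split an arbitrary $v$ into sorted blocks of size $N$. With probability at least $1-1/(2pL)$, for all $N\le2s$ and all $N$-sparse $w$,
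$$|w^TEv|\le C_1\lambda|w|_2\big(\sqrt N|v|_2+|v|_1\big)\qquad\text{for all }v.\tag{7}$$
The term $|v|_1$ can be omitted when $v$ is $N$-sparse.

Let $\mathcal V$ be the set of $2s$-sparse $v$ with $|v|_2\le1/(8C_1\lambda)$. Define the *pattern* $\omega(v)\in\mathbb Z^L$ by rounding each entry of $\Psi v/2$ toward zero. For each pattern $\omega$ that occurs, fix a representative $v_\omega\in\mathcal V$. These choices do not depend on the data.

If $v\in\mathcal V$ has pattern $\omega$, then $|\Psi(v-v_\omega)|_\infty\le4$. Since $v-v_\omega$ is $4s$-sparse, sensitivity gives
$$|v-v_\omega|_1\le16s/\gamma.\tag{8}$$

At most $(2L+1)^N$ integer vectors have $|\omega|_2^2=N$. By (6), with probability at least $1-1/(2pL)$,
$$|\omega^TEv_\omega|\le|\omega|_2^2/8\qquad\text{whenever }|\omega|_2^2\le2s.\tag{9}$$

Assume (7) and (9). Let $v\in\mathcal V$ satisfy $|\hat\Psi v|_\infty\le1$, and put $\omega=\omega(v)$ and $N=|\omega|_2^2$.

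By the sparse case of (7), any set of at most $2s$ entries of $\Psi v$ has Euclidean norm at most $\frac98\sqrt{2s}$. Since $|(\Psi v)_j|\ge2|\omega_j|$, the pattern has fewer than $2s$ nonzero entries, and $N\le2s$.

Next, $\omega^T\Psi v\ge2N$, while $\omega^T\hat\Psi v\le|\omega|_1\le N$. Using (7), (8) and (9),
$$N\le|\omega^TEv_\omega|+|\omega^TE(v-v_\omega)|\le\frac N8+\frac N4+16C_1\frac{s\lambda}\gamma\sqrt N.$$
Hence $\sqrt N\le Cs\lambda/\gamma$, and $|\Psi v|_\infty\le2+2\sqrt N\le C(1+s\lambda/\gamma)$.

By homogeneity, every $2s$-sparse $v$ satisfies
$$|\Psi v|_\infty\le C(1+s\lambda/\gamma)\big(|\hat\Psi v|_\infty+\lambda|v|_2\big).$$
Finally, $|v|_2\le|v|_q\le s^{1/q}|\Psi v|_\infty/\gamma$. So the term containing $|v|_2$ is at most $Cr|\Psi v|_\infty$, and it can be absorbed into the left side when $r\le c$. One more use of sensitivity proves the theorem. ∎

### 5.4 Proof of Theorem 3

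#### 5.4.1 Upper bound

By Bernstein's inequality, $n^{-1}|Z^T(Y-X\beta)|_\infty\le C\lambda$ with probability at least $1-1/(pL)$. The definition of $\hat\beta_0$ then gives $|\hat\Psi(\hat\beta_0-\beta)|_\infty\le2C\lambda$. Since $\hat\beta_0-\beta$ is $2s$-sparse, Theorem 2 proves part 1.

#### 5.4.2 The first-order lower bound

Put $g=2(1+\alpha)\gamma\le1/2$ and $\theta=gs^{-1/q}$. Suppose that $\Psi$ contains the rows $ge_j^T$ for $j\ge2$, and a row $\theta'e_1^T$ with $\theta'\ge\theta$. Then $|v_S|_q\le2s^{1/q}|\Psi v|_\infty/g$ for $|S|=s$. By (1), $\Psi$ has sensitivity $\gamma$. In both constructions below, unused instruments are independent standard Gaussians.

Let $z_j,\xi_j$ be independent standard Gaussians, and set
$$x_j=gz_j+\xi_j\quad(1\le j\le p),\qquad y=g\sum_j\beta_jz_j+\xi_0.$$
For $s$-sparse $\beta$ with $|\beta|_2\le1$, this model is in $\mathcal P$. The divergence between the sample laws at $\beta$ and $\beta'$ is $ng^2|\beta-\beta'|_2^2/2$.

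By the Varshamov–Gilbert bound, there are $\exp(cs\log p)$ vectors in $\{0,b\}^p$ with $s$ nonzero entries and pairwise Hamming distances at least $s/2$. Take $b^2=c'\min\{\log p/(ng^2),\,s^{-2/q}\}$, with $c'$ small. Fano's inequality gives error at least $c\min(s^{1/q}\lambda/\gamma,1)$ with probability at least $1/4$.

#### 5.4.3 The second-order lower bound

We hide small correlations on a random sparse set, as in lower bounds for confidence intervals [9]. To keep every alternative sensitive, we use two conflicting instruments for the first covariate and perturb only one of them.

Under a reference law $Q$, let $z_+,z_-,z_2,\dots,z_p$ and $\xi_0,\dots,\xi_p$ be independent standard Gaussians. Set
$$x_1=\theta(z_++z_-)+\xi_1,\qquad x_j=gz_j+\xi_j\ \ (j\ge2),\qquad y=\theta\Delta(z_+-z_-)+\xi_0,$$
where
$$k=s-1,\qquad a^2=\min\Big\{\frac{\log p}{16n},\ \frac{g^2}{s^{1+1/q}}\Big\},\qquad\Delta=\frac{ka^2}{2g\theta}.$$

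For a sign $\sigma$ and a set $S\subset\{2,\dots,p\}$ of size $k$, define the Gaussian law $P_{\sigma,S}$ by changing only the covariances
$$\mathbb E\,z_j\xi_0=a,\qquad\mathbb E\,z_{-\sigma}\xi_j=-\sigma a\qquad(j\in S).$$
Since $ka^2\le1/4$, the covariance of $(z,\xi)$ has eigenvalues in $[1/2,3/2]$.

The rows of $\Psi$ for $z_j$, $z_\sigma$ and $z_{-\sigma}$ are $ge_j^T$, $\theta e_1^T$ and $\theta e_1^T-\sigma a\mathbf 1_S^T$, respectively. So $\Psi$ has sensitivity $\gamma$. The choice of $\Delta$ gives $\mathbb E\,zy=\Psi\beta$ for
$$\beta=\sigma\Delta e_1+(a/g)\mathbf 1_S.$$
Also $|\beta|_2^2\le5/4$, $\operatorname{Var}(y)\le2$ and $\operatorname{Cov}(x)\preceq3I$. Hence $P_{\sigma,S}\in\mathcal P$.

For Gaussian laws with covariances $I+\Gamma$ and $I+\Gamma'$, the inner product of the likelihood ratios against $N(0,I)$ is $\det(I-\Gamma\Gamma')^{-1/2}$. For $P_{\sigma,S}$ and $P_{\sigma,S'}$ this equals $(1-a^2|S\cap S'|)^{-2}$.

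Let $\bar P_\sigma$ be the average of $P_{\sigma,S}^{\otimes n}$ over uniform $S$. Comparing the hypergeometric law of $|S\cap S'|$ with the binomial law, we get
$$1+\chi^2(\bar P_\sigma\|Q^{\otimes n})\le\mathbb E\,e^{4na^2|S\cap S'|}\le\exp\Big(\frac{k^2p^{1/4}}{p-1}\Big)\le\exp(2p^{-1/12}).$$

For $s\ge C$, the mixtures $\bar P_+$ and $\bar P_-$ are therefore within total variation $1/2$. They have $\beta_1=\Delta$ and $\beta_1=-\Delta$, respectively. So under some $P_{\sigma,S}$, the estimator has error at least
$$\Delta\ge c\min(s^{1+1/q}\lambda^2/\gamma^2,1)$$
with probability at least $1/4$. The larger of the two lower bounds is at least $c\min(r,1)$. ∎

## References

1. L. Babai, L. Fortnow, L. Levin, M. Szegedy. Checking computations in polylogarithmic time. STOC, 1991.
2. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.
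3. A. Belloni, C. Hansen, W. Newey. High-dimensional linear models with many endogenous variables. arXiv:1712.08102.
4. E. Ben-Sasson, M. Sudan. Robust locally testable codes and products of codes. *Random Struct. Algorithms* 28, 2006.
5. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.
6. Q. Berthet, P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828.
7. G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. FOCS, 2025.
8. R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
9. T. T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 2017.
10. I. Dinur, R. Meshulam. Near coverings and cosystolic expansion. *Arch. Math.* 118, 2022.
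11. E. Dobriban, J. Fan. Regularity properties for sparse regression. arXiv:1305.5198.
12. A. Drucker. Nondeterministic direct product reductions and the success probability of SAT solvers. FOCS, 2013.
13. E. Gautier, A. Tsybakov. High-dimensional instrumental variables regression and confidence sets. arXiv:1812.11330. Later versions with C. Rose, arXiv:1105.2454.
14. P. Gemmell, M. Sudan. Highly resilient correctors for polynomials. *Inform. Process. Lett.* 43, 1992.
15. S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC, 1986.
16. I. Kalev, A. Ta-Shma. Unbalanced expanders from multiplicity codes. RANDOM, 2022.
17. A. Polishchuk, D. Spielman. Nearly-linear size holographic proofs. STOC, 1994.
18. G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11, 2010.
19. M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59, 2013.
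20. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
21. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
22. M. Viderman. A combination of testability and decodability by tensor products. *Random Struct. Algorithms* 46, 2015.
23. T. Wang, Q. Berthet, Y. Plan. Average-case hardness of RIP certification. arXiv:1605.09646.
24. Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.
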